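\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\STC}{\mathrm{STC}}
\newcommand{\Cin}{\mathrm{in}}
\newcommand{\Cout}{\mathrm{out}}
\newcommand{\Zst}{Z^{\mathrm{st}}}

\title{Sharp limits of minimal relative gain contracts for water exchange networks in Eco-Industrial Parks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the control-input model of Aussel, Cao Van and Salas, the designer of an Eco-Industrial Park (EIP) promises every participant a cost of at most $\alpha$ times its stand-alone cost. In their case study, all exchanges disappear at $\alpha=0.68$. We ask how much can be promised in any park, and how much water can then be saved. Let $R$ be the ratio between the largest and the smallest outlet concentration. We find an explicit threshold $\alpha^*(R)$, depending only on $R$ and on the prices, below which no park admits an exchange. Under a mild condition on $R$, the threshold is sharp, and we give a closed formula for the largest freshwater saving, for every $\alpha\ge\alpha^*(R)$ and every number of enterprises. In an explicit window starting at the threshold, every admissible network contains a cycle. For each fixed $\alpha\ge\alpha^*(R)$, it is NP-hard to decide whether a given park can save any water. For the prices and the ratio $R$ of the case study, $\alpha^*(R)=0.6784\ldots$
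\end{abstract}

\textbf{Keywords} Eco-industrial park; Single-Leader-Multi-Follower game; individual rationality; water networks; computational complexity

\textbf{Mathematics Subject Classification (2020)} 90B10; 91A65; 90C60

\section{Introduction}

In an Eco-Industrial Park (EIP), the wastewater of one enterprise can replace part of the freshwater of another. When all the processes have the same owner, the limits of such reuse are well understood. For a single contaminant, pinch analysis gives the minimal freshwater consumption before any network is drawn \cite{WS}, and optimal networks send water from cleaner processes to dirtier ones \cite{SB}. In an EIP the processes have different owners, and each owner must benefit from the exchange.

This requirement has been modeled by multi-objective optimization (see the survey \cite{Boix}), by individual fuzzy goals \cite{Aviso}, and by cooperative games in which the participants redistribute the benefit \cite{YY}. Ramos et al.\ \cite{Ramos} proposed a Single-Leader-Multi-Follower (SLMF) game, where a designer chooses the network and the enterprises then play a generalized Nash game; related bilevel models are surveyed in \cite{CIL}. Salas, Cao Van, Aussel and Montastruc \cite{Blind} added a \emph{minimal relative gain contract}: each participant pays at most $\alpha$ times its stand-alone cost, for a given $\alpha<1$. Aussel, Cao Van and Salas \cite{ACS} use this contract in their \emph{control-input model}, where each enterprise chooses its own inlet fluxes.

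In \cite{ACS}, the effect of $\alpha$ is studied by solving mixed-integer programs for a park of 15 enterprises. Exchanges are reported for $\alpha\geq 0.69$, and none for $\alpha\le 0.68$. This raises a question which, to our knowledge, has not been considered. \emph{If the designer could recruit any enterprises, how large a gain could be promised to all of them, and how much water could be saved while keeping the promise?}

In the present work we answer this question. Let $c$, $\beta$ and $\gamma$ be the unit costs of freshwater, of discharge and of the use of a connection. Let $R$ bound the ratio of any two outlet concentrations, and suppose that $R\geq (c+\beta)/(c-\gamma)$. In the case study, $R=20$ and the right-hand side is below $3$. We prove the following.
\begin{enumerate}
\item Some park admits an exchange if and only if $\alpha\ge\alpha^*(R)$, where $\alpha^*(R)$ is obtained from a quadratic equation (Theorem~\ref{thm:threshold}). For the case study, $\alpha^*(20)=0.6784\ldots$ Hence no choice of enterprises in the same range of concentrations could do much better than the observed value. Whatever the prices, a gain of $50\%$ can never be promised.
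\item Below a second threshold $\alpha^+(R)$, equal to $0.6917\ldots$ in the case study, every exchange contains a cycle. The monotone structure of \cite{SB} is therefore incompatible with such contracts.
\item The largest possible freshwater saving is an explicit function of $\alpha$, $R$, the prices and the number of enterprises (Theorem~\ref{thm:frontier}). It is attained at an equilibrium, by a loop of two enterprises or by a cascade.
\item The design problem is trivial for $\alpha<\alpha^*(R)$ and NP-hard for every fixed $\alpha\ge\alpha^*(R)$ (Theorem~\ref{thm:hard}).
\end{enumerate}
As in pinch analysis, the bounds come from weighted sums of mass balances. The difference is that the weights must now account for one contract per enterprise.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:limits} contains the bounds, the extremal parks and the main theorems. Section~\ref{sec:case} applies them to the case study of \cite{ACS}, and Section~\ref{sec:conclusion} discusses what remains open.

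\section{The control-input model and its contract}\label{sec:model}

\subsection{Problem statement}

A \emph{park} is a finite set $I$ of enterprises. Enterprise $i$ produces a contaminant load $M_i>0$, accepts inlet concentrations up to $C_{i,\Cin}\geq 0$, and releases water at concentration $C_{i,\Cout}>C_{i,\Cin}$. The \emph{spread} of the park is $\max_i C_{i,\Cout}/\min_i C_{i,\Cout}$. We put
\[
s_i=\frac{M_i}{C_{i,\Cout}},\qquad t_i=\frac{M_i}{C_{i,\Cout}-C_{i,\Cin}} .
\]
We shall often specify an enterprise by the triple $(C_{i,\Cin},C_{i,\Cout},t_i)$, so that $s_i=t_i(1-C_{i,\Cin}/C_{i,\Cout})$.

Let $z_i\ge0$ be the freshwater intake of $i$, and let $F_{k,i}\ge0$ be the flux from $k$ to $i$, with $F_{i,i}=0$. We write $f_i=\sum_kF_{k,i}$ and $o_i=\sum_jF_{i,j}$ for the total fluxes received from and sent to other enterprises. Enterprise $i$ is \emph{active} if $f_i>0$. Following \cite{ACS}, its throughput $q_i$ is $t_i$ if it is active and $s_i$ otherwise. Its discharge is $d_i=q_i-o_i$. The pair $(z,F)$ is an \emph{operation} if, for every $i$,
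\begin{equation}\label{eq:operation}
z_i+f_i=q_i,\qquad d_i\ge0,\qquad \sum_kC_{k,\Cout}F_{k,i}\le C_{i,\Cin}\,q_i .
\end{equation}
Whether or not $i$ is active, this implies
\begin{equation}\label{eq:contaminant}
M_i+\sum_kC_{k,\Cout}F_{k,i}\le C_{i,\Cout}\,q_i .
\end{equation}
The freshwater consumption is $Z=\sum_iz_i=\sum_id_i$. In the stand-alone operation $F=0$, it equals $\Zst=\sum_is_i$.

\subsection{Enterprises' problem}

The prices are fixed and satisfy $0<\gamma<\min\{c,\beta\}$. The cost of enterprise $i$ per unit of time is
\begin{equation}\label{eq:cost}
\Cost_i=cz_i+\gamma(f_i+o_i)+\beta d_i=(c+\beta)q_i-(c-\gamma)f_i-(\beta-\gamma)o_i ,
\end{equation}
and its stand-alone cost is $\STC_i=(c+\beta)s_i$. The designer provides a set $E$ of connections between enterprises; discharge is always available. Enterprise $i$ then chooses $z_i$ and the fluxes $F_{k,i}$ with $(k,i)\in E$, so as to minimize $\Cost_i$ under its own constraints \eqref{eq:operation}, with $o_i$ fixed by the others. We call an operation \emph{stable} if it is an equilibrium of this game for some $E$.

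Set
\[
R_0=\frac{c+\beta}{c-\gamma}.
\]
We call an active enterprise \emph{willing} if $f_i\ge R_0(t_i-s_i)$, and \emph{reluctant} otherwise. By \eqref{eq:cost}, it is willing exactly when becoming inactive, with $o_i$ unchanged, would not lower its cost. This criterion and condition (ii) below are taken from the two active agent lemmas of \cite{ACS}.

\begin{lemma}[Stability lemma]\label{lem:stable}
An operation is stable if every active enterprise $i$ satisfies both of the following conditions:
\begin{enumerate}
\item[(i)] either $z_i=0$, or $i$ receives water from a single enterprise and the last constraint in \eqref{eq:operation} is tight;
\item[(ii)] either $o_i>s_i$, or $i$ is willing.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the support of $F$. An inactive enterprise has no incoming connection, and so it has only one strategy. An active enterprise that remains active can lower its cost only by increasing $f_i$, which (i) excludes. Becoming inactive is infeasible if $o_i>s_i$, and it is not profitable if $i$ is willing.
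\end{proof}

\subsection{Designer's problem}

The \emph{participants} of an operation are the enterprises in $J=\{i\in I: f_i+o_i>0\}$. Let $\alpha\in(0,1)$. An \emph{$\alpha$-exchange} is an operation such that $J\ne\emptyset$ and
\begin{equation}\label{eq:contract0}
\Cost_i\le\alpha\,\STC_i\qquad\text{for all } i\in J .
\end{equation}
The designer minimizes $Z$ over the stand-alone operation and the stable $\alpha$-exchanges. This is the problem of \cite[Section 2.3]{ACS}, with its big-M constraints read as logical conditions.

It is convenient to divide the prices by $\kappa=\alpha(c+\beta)$. We set
\[
a=\frac{c-\gamma}{\kappa},\qquad b=\frac{\beta-\gamma}{\kappa},\qquad \delta=\frac{2\gamma}{\kappa},\qquad \lambda=1-\delta,\qquad \varepsilon=\frac1\alpha-1=a+b-\lambda .
\]
The numbers $a,b,\delta,\varepsilon$ are positive, $aR_0=1+\varepsilon$, and the contract \eqref{eq:contract0} becomes
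\begin{equation}\label{eq:contract}
az_i+bd_i+\delta q_i\le s_i .
\end{equation}

Our bounds on $\alpha$ and on $Z$ use only the water balances, \eqref{eq:contaminant} and \eqref{eq:contract}. They therefore also hold for the feasible points of the mixed-integer programs of \cite{ACS}. Under the same costs, they hold for models with free throughput and exact contaminant balance, such as the blind-input model \cite{Blind} without regeneration units. Our constructions remain stable if a deviating enterprise is also limited by the water that the others have left, since this only removes deviations.

\section{Limits of the contract}\label{sec:limits}

In this section $R>1$ is an upper bound on the spread. We use the quantities
\[
u=(\lambda-b)R=\Big(1-\frac{\beta+\gamma}{\kappa}\Big)R,\qquad
A(R)=\frac{a(R-1)+\delta R}{R-\lambda},\qquad
B(y)=\frac{b(y-1)}{\lambda y-1}.
\]
The function $B$ is used only for $y\geq1$ with $\lambda y>1$. There it equals $\frac b\lambda\big(1+\frac{\delta}{\lambda y-1}\big)$, and so it is decreasing.

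\subsection{Necessary conditions for an exchange}

Fix an $\alpha$-exchange, stable or not. For $i\in J$, define the \emph{level} $y_i\in[1,R]$, the mean inlet level $x_i$ and the \emph{effective size} $\hat s_i$ by
\[
y_i=\frac{C_{i,\Cout}}{\min_{k\in J}C_{k,\Cout}},\qquad
x_i=\frac1{q_i}\sum_ky_kF_{k,i},\qquad
\hat s_i=q_i\Big(1-\frac{x_i}{y_i}\Big)=z_i+\sum_k\Big(1-\frac{y_k}{y_i}\Big)F_{k,i}.
\]
Inequality \eqref{eq:contaminant} says that $s_i\le\hat s_i$. Since the levels lie in $[1,R]$, we have
\begin{equation}\label{eq:range}
-(R-1)f_i\le\hat s_i-z_i\le(1-1/y_i)f_i .
\end{equation}
Moreover, $\sum_iq_ix_i=\sum_ky_k(q_k-d_k)$, which gives the contaminant balance of the park:
\begin{equation}\label{eq:balance}
\sum_{i\in J}y_i(\hat s_i-d_i)=0 .
\end{equation}
Put $S=\sum_{i\in J}s_i$ and $W=\sum_{i\in J}z_i=\sum_{i\in J}d_i$. Then $W>0$ by \eqref{eq:balance}, and summing \eqref{eq:contract} gives $S\ge(1+\varepsilon)W$. The non-participants contribute equally to $Z$ and to $\Zst$, so
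\begin{equation}\label{eq:SW}
1<\Zst/Z\le S/W .
\end{equation}
We split $J$ into the net suppliers $J^+=\{i\in J:z_i\ge d_i\}$ and the net consumers $J^-=\{i\in J:z_i<d_i\}$, and we put
\[
T=\sum_{i\in J^+}(z_i-d_i)=\sum_{i\in J^-}(d_i-z_i)\le W .
\]
The first lemma shows that a net supplier must pass on a minimal amount of contaminant per unit of water, while a net consumer can only afford to take a limited amount.

\begin{lemma}[Supplier--consumer lemma]\label{lem:SC}
We have $a\le\lambda$ and $J^-\neq\emptyset$. Every $i\in J^+$ satisfies
\begin{equation}\label{eq:supplier}
\hat s_i-d_i\ge A(R)(z_i-d_i).
\end{equation}
Every $i\in J^-$ is active and satisfies $\lambda y_i>1$, as well as
\begin{equation}\label{eq:consumer}
(\lambda-1/y_i)f_i\ge b(d_i-z_i),\qquad d_i-\hat s_i\le(1-B(y_i))(d_i-z_i).
\end{equation}
Consequently $T>0$, $\lambda R>1$, $B(R)<1$ and
\begin{equation}\label{eq:key}
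A(R)\,T\le\sum_{i\in J^+}y_i(\hat s_i-d_i)=\sum_{i\in J^-}y_i(d_i-\hat s_i)\le R(1-B(R))\,T .
\end{equation}
\end{lemma}

\begin{proof}
A participant of level $1$ has $0<s_i\le\hat s_i\le z_i$ by \eqref{eq:range}. Its contract gives $(a+\delta)z_i\le z_i$, and so $a\le\lambda$.

Using $s_i\le\hat s_i$ and $q_i=z_i+f_i$, we deduce from \eqref{eq:contract} the two equivalent inequalities
\begin{align}
\hat s_i-d_i&\ge(a+\delta)(z_i-d_i)+\varepsilon d_i+\delta f_i,\label{eq:form1}\\
\hat s_i-z_i&\ge b(d_i-z_i)+\varepsilon z_i+\delta f_i.\label{eq:form2}
\end{align}
If $J^-$ were empty, then $T=0$ and $z_i=d_i$ for all $i\in J$. Then \eqref{eq:form2} would give $\hat s_i>d_i$ for all $i\in J$, contradicting \eqref{eq:balance}.

Let $i\in J^+$. By \eqref{eq:range}, $\hat s_i-d_i\ge(z_i-d_i)-(R-1)f_i$. Add $\delta$ times this inequality to $R-1$ times \eqref{eq:form1}. The terms in $f_i$ cancel, and we obtain \eqref{eq:supplier}.

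Let $i\in J^-$. It is active because $f_i-o_i=d_i-z_i>0$. Combining \eqref{eq:form2} with \eqref{eq:range} gives the first inequality in \eqref{eq:consumer}, and hence $\lambda y_i>1$. Inserting the resulting lower bound on $f_i$ into \eqref{eq:form2}, we get
\[
\hat s_i-z_i\ge b\Big(1+\frac{\delta y_i}{\lambda y_i-1}\Big)(d_i-z_i)=B(y_i)(d_i-z_i),
\]
which is the second inequality.

The first inequality and the equality in \eqref{eq:key} follow from \eqref{eq:supplier} and \eqref{eq:balance}. The sum over $J^-$ is therefore positive. Since $B$ is decreasing, this sum is at most $(1-B(R))\sum_{i\in J^-}y_i(d_i-z_i)$. Hence $B(R)<1$, and the last inequality follows from $y_i\le R$.
\end{proof}

To bound the water saving under weaker contracts, we need nonlinear weights. A \emph{ladder} is a sequence of \emph{rungs} $1=r_0<r_1<\dots<r_k$, with $k\geq0$ and the convention $r_{-1}=0$. Its \emph{potential} is the continuous function $H$ on $[0,\infty)$ with $H(0)=0$, slope $1/r_j$ on $[r_{j-1},r_j]$, and slope $1/r_k$ beyond $r_k$. It is increasing and concave, and
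\[
H(r_j)=1+\sum_{l=1}^j\Big(1-\frac{r_{l-1}}{r_l}\Big).
\]

\begin{lemma}[Ladder lemma]\label{lem:ladder}
Suppose that $\lambda>b$. Let $\rho\ge\max_{i\in J}y_i$ and $w=(\lambda-b)\rho$, and consider a ladder with $r_{k-1}<w\le r_k\le\rho$. Assume that every level $y_i<r_k$ either is a rung, or lies in an interval $(r_j,r_{j+1})$ with $\lambda r_{j+1}\le r_j$. Then
\[
S/W\le 1-w/\rho+H(w).
\]
\end{lemma}

\begin{proof}
Let $U=1-w/\rho+H(w)$. We claim that every $i\in J$ satisfies
\begin{equation}\label{eq:local}
\hat s_i+q_iH(x_i)\le(q_i-d_i)H(y_i)+d_iU .
\end{equation}
Let $j$ be the largest index with $r_j\le y_i$, and put $L_j(x)=H(r_j)-1+x/r_j$. By concavity $H\le L_j$, and $H=L_k$ on $[r_{k-1},\infty)$. The function
\[
\varphi(\theta)=1-\theta+L_j(\theta y_i)=H(r_j)+\theta\,(y_i/r_j-1)
\]
is affine and nondecreasing. Put $\eta=d_i/q_i\in[0,1]$. The contract gives $x_i/y_i=1-\hat s_i/q_i\le\lambda-b\eta$. Therefore
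\[
\hat s_i/q_i+H(x_i)\le\varphi(x_i/y_i)\le(1-\eta)\,\varphi(\lambda)+\eta\,\varphi(\lambda-b).
\]
To prove \eqref{eq:local}, it is enough to check that $\varphi(\lambda)\le H(y_i)$ and $\varphi(\lambda-b)\le U$.
\begin{itemize}
\item If $j=k$, then $\varphi(\lambda)\le\varphi(1)=H(y_i)$. Also $\varphi(\lambda-b)=1-w/\rho+L_k((\lambda-b)y_i)\le U$, because $(\lambda-b)y_i\le w$.
\item If $j<k$, the assumption on the levels gives
\[
\varphi(\lambda)=H(r_j)+\frac{\lambda(y_i-r_j)}{r_j}\le H(r_j)+\frac{y_i-r_j}{r_{j+1}}=H(y_i).
\]
Moreover, $\varphi(\lambda-b)\le H(y_i)\le H(r_k)=H(w)+1-w/r_k\le U$.
\end{itemize}
This proves the claim. Since $H$ is concave and $H(0)=0$, Jensen's inequality gives $q_iH(x_i)\ge\sum_lF_{l,i}H(y_l)$. Summing over $i$, we get $\sum_iq_iH(x_i)\ge\sum_l(q_l-d_l)H(y_l)$. The sum of the inequalities \eqref{eq:local} thus yields $S\le\sum_i\hat s_i\le UW$.
\end{proof}

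\subsection{Construction of extremal parks}

Two families of parks will match the above bounds. In the first one, a unit of freshwater runs through enterprises placed in series, and the last intermediate enterprise may be partly bypassed.

\begin{lemma}[Cascade lemma]\label{lem:cascade}
Suppose that $a\le\lambda$ and $1\le v\le u$. Consider a ladder with $r_{k-1}<v\le r_k\le R$ and $r_{j-1}\le\lambda r_j$ for $1\le j\le k$. There is a park with $k+2$ enterprises and spread $R$ that has a stable acyclic $\alpha$-exchange with
\[
\Zst/Z=1-v/R+H(v).
\]
If $k=0$, no enterprise is reluctant.
\end{lemma}

\begin{proof}
Let $\tau=(v-r_{k-1})/(r_k-r_{k-1})\in(0,1]$; note that $\tau=1$ if $k=0$. For $0\le j\le k$, enterprise $j$ has data $(r_{j-1},r_j,t_j)$, where $t_j=1$ for $j<k$ and $t_k=\tau$. Enterprise $k+1$ has data $(v,R,1)$. Only enterprise $0$ takes freshwater, with $z_0=1$. The fluxes are $F_{j-1,j}=t_j$ for $1\le j\le k$, $F_{k,k+1}=\tau$ and, if $k\ge1$, $F_{k-1,k+1}=1-\tau$. All the inlet constraints hold with equality, and only enterprise $k+1$ discharges water. We have $Z=1$, $\sum_{j\le k}s_j=H(v)$ and $s_{k+1}=1-v/R$.

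The contracts of enterprise $0$, of enterprise $j\in\{1,\dots,k\}$ and of enterprise $k+1$ read
\[
a+\delta\le1,\qquad \delta\le1-r_{j-1}/r_j,\qquad b+\delta\le1-v/R ,
\]
and they hold by assumption. No active enterprise takes freshwater. For $1\le j\le k$ we have $o_j=t_j>s_j$. Enterprise $k+1$ is willing, because $\alpha<1$ gives $v/R\le 1-(\beta+\gamma)/\kappa<1/R_0$. Lemma~\ref{lem:stable} concludes the proof.
\end{proof}

When $u<1$, the last enterprise of a cascade cannot afford to discharge all its water. In the second family, it returns part of this water to the first enterprise, which dilutes it.

\begin{lemma}[Loop lemma]\label{lem:loop}
Suppose that $R\ge R_0$, $u<1$, $\lambda R>1$ and
\begin{equation}\label{eq:loop}
\frac{bR}{\lambda R-1}\le\frac{R-a}{R-\lambda}.
\end{equation}
There is a park with two enterprises and spread $R$ that has a stable $\alpha$-exchange with $\Zst/Z=R-(R-1)B(R)$.
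\end{lemma}

\begin{proof}
Let $q=bR/(\lambda R-1)$. Since $u<1$, we have $q>1$. Take enterprise $1$ with data $(R(q-1)/q,\,1,\,q)$ and enterprise $2$ with data $(1,R,q)$. Then
\[
s_1=R-(R-1)q=R(1-B(R)),\qquad s_2=(1-1/R)q=B(R)=b+\delta q .
\]
Inequality \eqref{eq:loop} says exactly that $s_1\ge a+\delta q$. In particular $s_1>0$, so the data are admissible.

Put $z_1=1$, $z_2=0$, $F_{1,2}=q$ and $F_{2,1}=q-1$. Then $d_1=0$ and $d_2=1$, both inlet constraints are tight, and both contracts hold. We have $o_1=q>s_1$. Enterprise $2$ is willing, since $f_2=q=R(t_2-s_2)$ and $R\ge R_0$. The exchange is thus stable by Lemma~\ref{lem:stable}, and $\Zst/Z=s_1+s_2$.
\end{proof}

\subsection{Main results}

Let $\kappa_R$ be the larger root of the quadratic polynomial
\begin{equation}\label{eq:Q}
Q(\kappa)=(R\kappa-c+\gamma)\big((R-1)\kappa-2\gamma R\big)-(\beta-\gamma)R\big((R-1)\kappa+2\gamma\big),
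\end{equation}
and define
\[
\alpha^*(R)=\frac{\max\{c+\gamma,\ \kappa_R\}}{c+\beta},\qquad
\alpha^+(R)=\frac{\max\big\{c+\gamma,\ (\beta+\gamma)\frac{R}{R-1}\big\}}{c+\beta}.
\]
The condition $\lambda R>1$ means that $\kappa>2\gamma R/(R-1)$. At that point $Q$ is negative, so the point lies between two real roots of $Q$. When $\lambda R>1$, clearing denominators shows that \eqref{eq:loop} is equivalent to $Q(\kappa)\ge0$. Hence
\begin{align}
\alpha\ge\alpha^*(R)&\iff a\le\lambda,\ \ \lambda R>1\ \text{ and \eqref{eq:loop} holds},\label{eq:star}\\
\alpha\ge\alpha^+(R)&\iff a\le\lambda\ \text{ and }\ u\ge1.\label{eq:plus}
\end{align}
These equivalences hold for every $\alpha>0$. Under the conditions in \eqref{eq:plus}, we have $\lambda R>1$ and the number $1$ lies between the two sides of \eqref{eq:loop}. Thus $\alpha^*(R)\le\alpha^+(R)$.

\begin{thm}\label{thm:threshold}
Let $R>1$ and $\alpha\in(0,1)$.
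\begin{enumerate}
\item[(a)] If $\alpha<\alpha^*(R)$, no park of spread at most $R$ has an $\alpha$-exchange.
\item[(b)] If $\alpha\ge\alpha^*(R)$ and $R\ge R_0$, some park with two enterprises and spread $R$ has a stable $\alpha$-exchange.
\item[(c)] If $\alpha<\alpha^+(R)$, every $\alpha$-exchange in a park of spread at most $R$ contains a directed cycle and a reluctant enterprise. If $\alpha\ge\alpha^+(R)$, some park with two enterprises and spread $R$ has a stable $\alpha$-exchange that contains neither.
\end{enumerate}
\end{thm}

\begin{proof}
(a) If an $\alpha$-exchange exists, Lemma~\ref{lem:SC} gives $a\le\lambda$, $\lambda R>1$ and $RB(R)\le R-A(R)$. Since $R-A(R)=(R-1)(R-a)/(R-\lambda)$, the last inequality is \eqref{eq:loop}. We conclude by \eqref{eq:star}.

(b) If $u<1$, apply Lemma~\ref{lem:loop}. If $u\ge1$, apply Lemma~\ref{lem:cascade} with $k=0$ and $v=1$. The latter construction also proves the second assertion of (c).

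(c) Consider an $\alpha$-exchange with $\alpha<\alpha^+(R)$. Since $a\le\lambda$, \eqref{eq:plus} gives $u<1$.

If the support of $F$ has no directed cycle, some participant has $o_i=0<f_i$. Then $d_i-z_i=f_i$, and \eqref{eq:consumer} gives $\lambda-1/y_i\ge b$. This implies $u\ge1$, a contradiction.

Suppose now that no enterprise is reluctant. We claim that $y_i(\hat s_i-d_i)\ge z_i-d_i$ for all $i\in J^+$. If $i$ is inactive, this follows from $\hat s_i=z_i$. If $i$ is active, then
\[
f_i\ge R_0(t_i-s_i)\ge R_0(q_i-\hat s_i)\ge R_0f_i/y_i ,
\]
so $y_i\ge R_0$, and the claim follows from \eqref{eq:form1} and $aR_0>1$. Now \eqref{eq:key} yields $1\le R(1-B(R))$. This is equivalent to $bR\le\lambda R-1$, that is, to $u\ge1$, which is again a contradiction.
\end{proof}

The window $[\alpha^*(R),\alpha^+(R))$ is nonempty whenever $(\beta+\gamma)R/(R-1)>c+\gamma$, and in particular whenever $\beta\ge c$. Indeed, at $\alpha=\alpha^+(R)$ we then have $u=1$ and $a<\lambda$, so all the conditions in \eqref{eq:star} are strict. In this window, every stable exchange depends on an enterprise that would like to close its inlet. It cannot do so, because the others draw more than $s_i$ from it.

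\begin{cor}\label{cor:half}
The infimum of the values $\alpha$ for which some park has a stable $\alpha$-exchange is
\[
\frac{\max\{c,\beta\}+\gamma}{c+\beta}>\frac12 .
\]
\end{cor}

\begin{proof}
For any $\alpha$-exchange, Lemma~\ref{lem:SC} gives $a\le\lambda$ and $b/\lambda<B(R)<1$. That is, $\kappa\ge c+\gamma$ and $\kappa>\beta+\gamma$. Conversely, $\alpha^+(R)$ tends to the stated value as $R\to\infty$, and Theorem~\ref{thm:threshold}(c) applies.
\end{proof}

The next theorem gives the exact trade-off between the gain promised to the enterprises and the water saved.

\begin{thm}\label{thm:frontier}
Let $R\ge R_0$, $\alpha^*(R)\le\alpha<1$ and $n\ge2$. If $u\ge1$, let $m\ge0$ be the least integer with $\lambda^mu\le1$, and let $v_n=\min\{u,R^{(n-2)/(n-1)}\}$. Define
\[
V=\begin{cases}
R-\dfrac{b(R-1)^2}{\lambda R-1}&\text{if }u<1,\\[10pt]
1-\dfrac uR+m\delta+\lambda^mu&\text{if }u\ge1\text{ and }n\ge m+2,\\[10pt]
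n-\dfrac{v_n}R-(n-2)\,v_n^{-1/(n-2)}&\text{if }u\ge1\text{ and }n\le m+1,
\end{cases}
\]
where the third expression is read as $2-1/R$ when $n=2$. Every $\alpha$-exchange in a park with at most $n$ enterprises and spread at most $R$ satisfies $Z\ge\Zst/V$. Equality holds for a stable $\alpha$-exchange in some such park.
\end{thm}

\begin{proof}
By \eqref{eq:SW}, the inequality follows from $S/W\le V$.

\textbf{First case.} By \eqref{eq:balance} and Lemma~\ref{lem:SC},
\[
S-W\le\sum_{i\in J}(\hat s_i-d_i)=\sum_{i\in J}(y_i-1)(d_i-\hat s_i)\le(R-1)(1-B(R))\,T ,
\]
because the terms of the second sum with $i\in J^+$ are nonpositive. Since $T\le W$, we get $S/W\le R-(R-1)B(R)=V$. Lemma~\ref{lem:loop} gives equality.

\textbf{Second case.} Take the ladder $r_j=\lambda^{-j}$, $0\le j\le m$. We have $r_{m-1}<u\le r_m\le u/\lambda\le R$ and
\[
H(u)=H(r_m)-1+u/r_m=m\delta+\lambda^mu .
\]
Lemma~\ref{lem:ladder} with $\rho=R$ gives the bound, and Lemma~\ref{lem:cascade} with $v=u$ attains it with $m+2$ enterprises.

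\textbf{Third case.} Put $N=n-2$ and
\[
\psi(v)=2-v/R+N\big(1-v^{-1/N}\big),\qquad 1\le v\le u .
\]
If $N=0$, we only define $\psi(1)=2-1/R$. For $N\ge1$ the derivative $v^{-(N+1)/N}-1/R$ is decreasing, so in all cases $\max\psi=\psi(v_n)=V$. By the inequality of arithmetic and geometric means, any sequence $1=e_0\le\dots\le e_l=v\le u$ with $l\le N$ satisfies
\begin{equation}\label{eq:amgm}
2-\frac vR+\sum_{j=1}^l\Big(1-\frac{e_{j-1}}{e_j}\Big)\le\psi(v).
\end{equation}
Apply Lemma~\ref{lem:ladder} with $\rho=\max_{i\in J}y_i$, so that $w\le u$ and $w/\rho=u/R$. As rungs, take the distinct levels in increasing order, up to the first one that is at least $w$. We obtain $S/W\le U:=1-w/\rho+H(w)$, and there are three possibilities.
\begin{itemize}
\item If $k=0$, then $H(w)\le1$ and $U\le2-u/R\le\psi(1)$.
\item If $k\ge1$ and $r_k=\rho$, then $k-1\le N$. By \eqref{eq:amgm}, $U=1-r_{k-1}/\rho+H(r_{k-1})\le\psi(r_{k-1})$.
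\item If $k\ge1$ and $r_k<\rho$, then $k\le N$. Moreover $H(w)-H(r_{k-1})=(w-r_{k-1})/r_k\le1-r_{k-1}/u$. Applying \eqref{eq:amgm} to $r_0,\dots,r_{k-1},u$ gives $U\le\psi(u)$.
\end{itemize}
Hence $S/W\le V$.

For equality, apply Lemma~\ref{lem:cascade} with $v=v_n$, $k=N$ and $r_j=v_n^{j/N}$ for $1\le j\le N$. When $N\ge1$, we must check that $v_n^{-1/N}\le\lambda$. If $v_n=u$, this holds because $N<m$. Otherwise $v_n=R^{N/(N+1)}<u$, and $v_n^{-1/N}=v_n/R<\lambda-b$.
\end{proof}

\subsection{Complexity of the designer's problem}

Below $\alpha^*(R)$, the stand-alone operation is always the solution of the designer's problem. We now show that the problem is hard for every other value of $\alpha$.

\begin{thm}\label{thm:hard}
Fix rational prices, a rational $R\ge R_0$ and a rational $\alpha\in[\alpha^*(R),1)$. It is NP-hard to decide whether a park with rational data has a stable $\alpha$-exchange, even if all outlet concentrations belong to $\{1,R\}$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a feasible design that achieves a positive fraction of the optimal saving $\Zst-Z$.
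\end{thm}

\begin{proof}
The second assertion follows from the first and from \eqref{eq:SW}. For the first, we reduce from \textsc{Subset Sum}, which is NP-complete \cite{GJ}: given positive integers $\omega_1,\dots,\omega_N$ and $\Omega$, decide whether some of the $\omega_j$ add up to $\Omega$.

\textbf{Constants.} Put $p=(\lambda-a)/(R-\lambda)\ge0$ and $A=A(R)$. A direct computation gives
\begin{equation}\label{eq:p}
1+p=\frac{R-a}{R-\lambda},\qquad A=a+\delta(1+p)=1-(R-1)p .
\end{equation}
We choose a rational $\theta\in(0,1]$ as follows. If $u<1$, let $1+\theta p=bR/(\lambda R-1)$; this is possible by \eqref{eq:loop}, which also forces $p>0$. If $u\ge1$, let $\theta=1$ when $p\le\varepsilon$, and $\theta=\varepsilon/p$ otherwise. In particular, $\theta=1$ whenever $p=0$. With $h=1+\theta p$ and $\sigma=b+\delta h$, we have
\begin{equation}\label{eq:h}
h/R\le h-\sigma\le h/R_0 .
\end{equation}
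Indeed, if $u<1$ then $h-\sigma=h/R$. If $u\ge1$, the first inequality reads $b\le(\lambda-1/R)h$, which holds since $h\ge1$. The second is equivalent to $b(h-1)\le\varepsilon\sigma$, which holds since $h-1\le\varepsilon$ and $b\le\sigma$.

If $\theta<1$, then $\theta(1+p)<h$, and we fix a rational $\mu>0$ such that
\begin{equation}\label{eq:mu}
(1+\mu)\theta(1+p)+\mu\theta p\,b/a<h .
\end{equation}
If $\theta=1$, put $\mu=1$. None of these constants depends on the instance.

We may assume that $\sum_j\omega_j\le(1+\mu)\Omega$. To achieve this, append an integer $\omega_0\ge(1+1/\mu)\sum_j\omega_j$ to the list and add it to $\Omega$, which does not change the answer. Put $\xi_j=\theta\omega_j/\Omega$. Then $\sum_j\xi_j\le(1+\mu)\theta$, and we must decide whether some of the $\xi_j$ add up to $\theta$.

\textbf{The park.} It consists of:
\begin{itemize}
\item an enterprise $D$ with data $(R(1-\sigma/h),\,R,\,h)$, so that $s_D=\sigma$, and $C_{D,\Cin}\ge1$ by \eqref{eq:h};
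\item for each $j$, an \emph{item} with data $(Rp/(1+p),\,1,\,(1+p)\xi_j)$, so that $s_j=A\xi_j$;
\item if $\theta<1$, an enterprise $G$ with data $(0,\,1,\,b(1-\theta)/\varepsilon)$.
\end{itemize}
Enterprise $G$ can never receive water, and by \eqref{eq:cost} its contract is equivalent to $o_G\ge1-\theta$. Also $s_G\ge1-\theta$, since $b-\varepsilon=\lambda-a\geq0$. If $\theta=1$, we set $o_G=0$.

\textbf{From a subset to an exchange.} Let each chosen item $j$ take $\xi_j$ units of freshwater and $p\xi_j$ units from $D$, and send all its water to $D$. Let $G$ send $1-\theta$ units to $D$. The other items operate stand-alone. Then $f_D=h$, $z_D=0$ and $d_D=1$. All the contracts hold with equality, by \eqref{eq:p}. If $p>0$, each chosen item has a tight inlet constraint and $o_j>s_j$; if $p=0$, it is inactive. Enterprise $D$ is willing by \eqref{eq:h}. By Lemma~\ref{lem:stable}, this is a stable $\alpha$-exchange.

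\textbf{From an exchange to a subset.} Consider any $\alpha$-exchange. By Lemma~\ref{lem:SC} it has an active enterprise of level greater than $1$, which must be $D$. Put $g=o_D$; all this water goes to items. Since $d_D=h-g$, the contract of $D$ reads
\begin{equation}\label{eq:D}
az_D\le b\,(g-\theta p).
\end{equation}
Let $X$, $z_*$ and $d_*$ be the sums of $\xi_j$, $z_j$ and $d_j$ over the participating items. Each of these items has $q_j\ge z_j+F_{D,j}$ and $s_j\le\hat s_j=z_j-(R-1)F_{D,j}$. Summing their contracts, we get
\begin{equation}\label{eq:items}
(a+\delta)z_*+bd_*+\delta g\le AX\le z_*-(R-1)g .
\end{equation}
Comparing the two ends and using $b=\lambda-a+\varepsilon$, we obtain
\begin{equation}\label{eq:g}
g+\frac{\varepsilon d_*}{R-\lambda}\le p\,(z_*-d_*).
\end{equation}
We claim that $o_G\ge1-\theta$. This is clear if $\theta=1$ or if $G$ participates. Otherwise $D$ is supplied by items only, so $f_D\le(1+p)X\le(1+\mu)\theta(1+p)$. The inlet constraints of the items give $g\le pX\le(1+\mu)\theta p$, and then $z_D\le\mu\theta pb/a$ by \eqref{eq:D}. Since $f_D+z_D=h$, this contradicts \eqref{eq:mu}.

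The water balance of the participants, together with $g\ge\theta p$ from \eqref{eq:D}, now gives
\[
z_*-d_*=d_D-z_D-o_G\le h-g-(1-\theta)\le\theta .
\]
Hence \eqref{eq:g} forces $g=\theta p$ and $d_*=0$, and then $z_D=0$ by \eqref{eq:D}. If $p>0$, \eqref{eq:g} also gives $z_*=\theta$. If $p=0$, then $\theta=1$, $o_G=0$ and $z_*=d_D=1=\theta$. By \eqref{eq:p}, both ends of \eqref{eq:items} equal $A\theta$. Thus $X=\theta$, and the participating items solve the instance.
\end{proof}

\section{Application to the case study}\label{sec:case}

\subsection{The observed threshold}

The case study of \cite[Section 4.1]{ACS} has $c=0.13$, $\beta=0.22$ and $\gamma=0.01$, and its outlet concentrations range from $50$ to $1000$ ppm. Thus $R=20$, $R_0=35/12$ and $Q(\kappa)=380\kappa^2-90.08\kappa-0.036$. This gives
\[
\alpha^*(20)=0.6784\ldots,\qquad \alpha^+(20)=0.6917\ldots
\]
By Theorem~\ref{thm:threshold}(c), any exchange at $\alpha=0.69$ contains a cycle and a reluctant enterprise. By Corollary~\ref{cor:half}, even an unlimited range of concentrations would not allow $\alpha$ to go below $23/35=0.657\ldots$

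A small refinement proves, without a solver, the impossibility found numerically in \cite{ACS}.

\begin{cor}
The park of \cite[Table 1]{ACS} has no $\alpha$-exchange with $\alpha\le0.68$.
\end{cor}

\begin{proof}
It is enough to treat $\alpha=0.68$, that is, $\kappa=0.238$. The only outlet concentration above $900$ ppm is that of enterprise $10$, which has $s_{10}=4$ and $t_{10}=20/3$. If this enterprise belongs to $J^-$, it is active, and its contract gives $d_{10}<3.9<\hat s_{10}$. Its term in the sum over $J^-$ in \eqref{eq:key} is then negative. All the other levels are at most $18$, so \eqref{eq:consumer} and \eqref{eq:key} give $A(20)\le18(1-B(18))$. However,
\[
A(20)=\frac{2.68}{4.542}>0.59\qquad\text{and}\qquad 18(1-B(18))=\frac{2.088}{3.686}<0.57 .\qedhere
\]
\end{proof}

The threshold is not caused by a lack of total surplus. Place nine enterprises of levels $20^{j/8}$, $0\le j\le8$, in series, with unit throughput and tight inlet constraints. Their total cost is $c+\beta+16\gamma=0.51$, which is less than $42\%$ of their total stand-alone cost. The obstacle is that water fluxes alone cannot distribute this surplus evenly.

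\subsection{Sensitivity to the parameter $\alpha$}

Table~\ref{tab:frontier} evaluates Theorem~\ref{thm:frontier} for the same prices and spread. The largest saving jumps from $0$ to $36\%$ at the threshold, and it exceeds $50\%$ at $\alpha=0.70$. These figures are the best over all parks. For comparison, the saving reported in \cite{ACS} for its particular park is $32.21\%$ at $\alpha=0.95$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & Extremal network & $n=2$ & $n=15$ & any $n$\\ \hline\hline
below $\alpha^*(20)$ & stand-alone & 0 & 0 & 0\\ \hline
$\alpha^*(20)$ & loop & 36.0 & 36.0 & 36.0\\ \hline
0.69 & loop & 47.4 & 47.4 & 47.4\\ \hline
0.70 & cascade ($m=3$) & 48.7 & 53.1 & 53.1\\ \hline
0.80 & cascade ($m=18$) & 48.7 & 67.0 & 67.2\\ \hline
0.95 & cascade ($m=30$) & 48.7 & 70.5 & 71.1\\ \hline
\end{tabular}
\caption{Largest freshwater saving $1-Z/\Zst$, in percent, over all parks with at most $n$ enterprises and spread at most $20$.}
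\label{tab:frontier}
\end{table}

\section{Conclusion and perspectives}\label{sec:conclusion}

For $R\ge R_0$, we have determined which gains can be guaranteed to all the participants of a single-contaminant park, and the largest water saving compatible with each of them. The answers depend only on the prices, the spread and the number of enterprises. A designer can therefore rule out a contract before collecting any confidential data on loads or inlet limits. For every contract that is not ruled out in this way, the design problem is NP-hard, which supports the use of mixed-integer methods in \cite{ACS}.

Several questions remain open. When $R<R_0$, every active enterprise is reluctant; our bounds still hold, but we have not shown that stable exchanges attain them. Theorem~\ref{thm:hard} gives hardness in the weak sense only, so it does not exclude a pseudo-polynomial algorithm. Finally, our proofs rely on the conservation of a single contaminant. It would be interesting to know how far regeneration units, or several contaminants, can lower the threshold.

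\end{document}
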